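# A zero–one law for the efficiency of multi-point scores on checkerboard copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

The density of a minimum information copula involves normalizing functions. Chen and Sei removed them with a generally homogeneous proper score on pairs of observations, and asked whether more accurate scores of this kind exist. We answer this question for checkerboard copulas in dimension $d\ge2$ with $K\ge3$ cells on each axis. We construct a local, generally homogeneous proper score on $d(K-1)+2$ points whose estimator asymptotically attains the Cramér–Rao bound in every minimum information model on the grid. In dimension two it uses $2K$ points and is convex in the parameters. With fewer points, every sufficiently smooth generally homogeneous proper score, local or not, has worst-case efficiency zero. Here the worst case is taken over the marginals and over one-parameter models with an offset. For models without an offset, we determine the required number of points up to a constant factor.

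## 1 Introduction

A minimum information copula [1] has a density of the form
$$
c_\theta(x)=\exp\Big(h_0(x)+\sum_{j=1}^{D}\theta_jh_j(x)+\sum_{k=1}^d a_{k,\theta}(x_k)\Big),\qquad x\in[0,1]^d. \tag{1}
$$
The normalizing functions $a_{k,\theta}$ make the marginals uniform and rarely have a closed form. The offset $h_0$ is zero when information is measured from independence. A nonzero offset corresponds to another reference copula, or to a model in which some coefficients are known.

Chen and Sei [3] called a score generally homogeneous if it ignores factors that depend on a single coordinate. Such a score does not need the normalizing functions. Their example, the conditional Kullback–Leibler (KL) score, is evaluated on two observations at a time. In their experiments it was less accurate than maximum likelihood. They asked what is gained by using all pairs, and whether other multi-point scores do better.

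Averaged over all pairs, the conditional KL score is the pairwise pseudo-likelihood of Liang and Qin [10]. This is known to be inefficient in general, and larger groups have been suggested as a remedy; see, for example, [8]. At the other extreme, Sei and Yano [13] condition on the marginal order statistics of the whole sample, and Osius [11] fits the marginal parameters. We are not aware of an earlier result on the group size at which full efficiency becomes possible. Degree bounds for multi-observation losses appear in [2, 7], where they determine which properties or divergences can be elicited. We borrow their starting point, that an expected $m$-point score is a polynomial of degree $m$ in the distribution.

In this paper we consider checkerboard copulas, the usual discretized form of (1) [12]. With $K\ge3$ cells on each axis, the normalizing functions have
$$
r=d(K-1)+1
$$
free parameters. We prove that the best efficiency that a regular, generally homogeneous, proper $m$-point score can guarantee is **one if $m\ge r+1$ and zero if $m\le r$**. The guarantee is over all models (1) on the grid, offsets included, and all marginals. For scores that do not use the widths of the cells, one may keep the marginals uniform and vary the widths instead. For example, on a $3\times3$ grid, six points give full efficiency, whereas no five-point score guarantees any positive efficiency.

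Section 2 describes the models. Section 3 defines scores and their efficiency and states the main theorem. Section 4 constructs the efficient score. Section 5 proves the lower bound, together with a weaker bound for models without an offset. Section 6 lists the remaining questions.

## 2 Minimum information checkerboard copulas

### 2.1 Checkerboard copulas

Throughout, $d\ge2$ and $K\ge3$. Cut each axis of $[0,1]^d$ into $K$ intervals. The cells are indexed by $E=[K]^d$, and $\ell(x)\in E$ is the *label* of the cell containing $x$. Functions on $E$ are identified with step functions.

The *slice* $(k,i)$ is the set $\{e\in E:e_k=i\}$. The indicators of the slices span the space $\mathcal A$ of *additive* functions, which has dimension $r$. For a list or set $\omega$ of cells, write
$$
p^\omega=\prod_{e\in\omega}p_e,\qquad h(\omega)=\sum_{e\in\omega}h_e .
$$
The *margin* $\mu(\omega)=(\mu_{k,i})$ counts the members of $\omega$ in each slice.

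A *table* is an element of $(0,\infty)^E$. Its *scaling* by positive numbers $u=(u_{k,i})$ is
$$
(u\cdot q)_e=q_e\prod_{k=1}^d u_{k,e_k}.
$$
We record a positive step density by its table of cell probabilities, which is a scaling of its table of values.

**Definition 1 (Checkerboard copulas).** A checkerboard copula is a positive step density with uniform marginals. Equivalently, its slice probabilities equal the lengths of the intervals.

We use the classical fact that, among the scalings of a table, exactly one has prescribed positive one-dimensional marginals [4].

### 2.2 Minimum information models

**Definition 2 (Models).** A minimum information model on the grid is a family (1) in which $h_0,\dots,h_D$ are step functions and $h_1,\dots,h_D$ are linearly independent modulo $\mathcal A$.

For a table $p$, let $\Pi_ph$ be the residual of $h$ after projection onto $\mathcal A$ in $L^2(p)$. Put
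$$
F_p(h)=\min_{a\in\mathcal A}\sum_e p_e(h_e-a_e)^2=\sum_ep_e(\Pi_ph)_e^2 .
$$
We use the same symbol for a quadratic form and its bilinear form.

The function $\partial_{\theta_j}\log c_\theta$ differs from $h_j$ by an additive function. It is orthogonal to $\mathcal A$ because the marginals are fixed. Hence it equals $\Pi_ph_j$ with $p=c_\theta$, and the Fisher information is
$$
I=\big(F_p(h_i,h_j)\big)_{i,j=1}^D .
$$
We also allow the data to follow any scaling $p$ of $c_\theta$, as in [13]. The same formula then gives the information for $\theta$, whether the marginals are known or unknown.

If a nonzero functional $c(h)=\sum_ec_eh_e$ vanishes on $\mathcal A$, the Cauchy–Schwarz inequality gives
$$
F_p(h)\ge \frac{c(h)^2}{\sum_e c_e^2/p_e}. \tag{2}
$$

## 3 Scoring rules

### 3.1 Multi-point scores

Let $\mathcal P$ be the set of densities on $[0,1]^d$ that are bounded away from zero and infinity. The next definition is that of [3], written in dimension $d$.

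**Definition 3 (Multi-point scores).** An $m$-point score is a function $S(\mathbf x,q)$ of $\mathbf x=(x^1,\dots,x^m)$ and $q\in\mathcal P$. Its expectation under independent sampling from $p$ is $S(p,q)$. The score is

- *proper* if $S(p,q)\ge S(p,p)$ for all $p,q$;
- *generally homogeneous* if it is unchanged when $q$ is multiplied by a positive function of one coordinate, so that $q$ need not be normalized;
- *local* if it uses $q$ only through the array $\big(q(x_1^{t_1},\dots,x_d^{t_d})\big)_{t_1,\dots,t_d\in[m]}$.

**Definition 4 (Regularity).** A score is regular if, for step functions $q$, it is twice continuously differentiable in the table $q$, and the score and these derivatives are bounded uniformly in $\mathbf x$ on compact sets of tables. We write $\mathcal S_m$ for the regular, generally homogeneous $m$-point scores that are proper on the positive step densities.

Members of $\mathcal S_m$ need not be local.

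### 3.2 Efficiency

Given observations $X_1,\dots,X_n$, let $\hat S(\theta)$ be the average of $S(\cdot,c_\theta)$ over all ordered $m$-tuples of distinct observations, and let $\hat\theta$ minimize it. For a probability table $p$, define
$$
Q_p(h,g)=\frac{\partial^2}{\partial s\,\partial s'}S\big(p,p\exp(sh+s'g)\big)\Big|_{s=s'=0},
$$
$$
\varphi_h(x)=\sum_{t=1}^m\mathbb E_p\Big[\frac{\partial}{\partial s}S\big(\mathbf X,p\exp(sh)\big)\Big|_{s=0}\ \Big|\ X^t=x\Big].
$$
The sandwich covariance of $\hat\theta$ is $J^{-1}VJ^{-1}$, where $J_{ij}=Q_p(h_i,h_j)$ and $V_{ij}=\mathbb E_p[\varphi_{h_i}\varphi_{h_j}]$ [14, Chapters 5 and 12]. Using disjoint groups, as in [3], can only increase this covariance.

**Definition 5 (Efficiency).** For $H=\operatorname{span}(h_1,\dots,h_D)$, put
$$
\operatorname{eff}(S;p,H)=\min_{v\ne0}\frac{v^\top I^{-1}v}{v^\top J^{-1}VJ^{-1}v},
$$
with the value $0$ if $J$ is singular. The *guaranteed efficiency* $\underline{\operatorname{eff}}(S)$ is the infimum over all probability tables $p$ and all $H$.

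Every pair $(p,H)$ arises from a model (1). It arises from a model without an offset exactly when $\log p\in H+\mathcal A$.

**Lemma 1.** *Let $S\in\mathcal S_m$. Then $Q_p$ is positive semidefinite and vanishes on $\mathcal A$. For all step functions $h,g$,*
$$
\mathbb E_p[\varphi_h\,g]=-Q_p(h,g). \tag{3}
$$

*Proof.* The first assertions follow from propriety and general homogeneity. Propriety also gives $\mathbb E_{p'}[\partial_sS(\mathbf X,p'\exp(sh))|_{s=0}]=0$ for every probability table $p'$. Take $p'\propto p\exp(s'g)$ and differentiate at $s'=0$. ∎

By (3) and the Cauchy–Schwarz inequality, $V\succeq JI^{-1}J$. Thus the efficiency never exceeds one.

**Example (The conditional KL score on all pairs).** Take the regular $3\times3$ grid. Let $p_{ij}$ be proportional to $2,1,\varepsilon$ for $j-i\equiv0,1,2\pmod 3$, respectively, and let $h=\log p$. This gives a one-parameter model with uniform marginals and no offset.

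For the score $-\log\{q^{11}q^{22}/(q^{11}q^{22}+q^{12}q^{21})\}$ of [3], where $q^{tt'}=q(x_1^t,x_2^{t'})$, we have
$$
Q_p(h,g)=2\sum\frac{p^Bp^{B'}}{p^B+p^{B'}}\{h(B)-h(B')\}\{g(B)-g(B')\}.
$$
The sum is over the nine $2\times2$ subtables, with diagonals $B$ and $B'$. Each subtable contains an $\varepsilon$-cell, so $Q_p(h)=O(\varepsilon\log^2\varepsilon)$.

If $g$ is the indicator of the $\varepsilon$-cells, then $|Q_p(h,g)|\asymp\varepsilon|\log\varepsilon|$ and $\mathbb E_pg^2\asymp\varepsilon$. Hence (3) gives $V\gtrsim\varepsilon\log^2\varepsilon$. Applying (2) to the alternating sum over the other six cells shows that $F_p(h)$ stays away from zero. The efficiency is therefore $O(\varepsilon\log^2\varepsilon)$.

Our main result says exactly how many points are needed to prevent such a loss.

**Theorem 1.** *Let $d\ge2$ and $K\ge3$. Then*
$$
\max_{S\in\mathcal S_m}\underline{\operatorname{eff}}(S)=
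\begin{cases}0,& m\le d(K-1)+1,\\ 1,& m\ge d(K-1)+2.\end{cases}
$$
*In the second case the maximum is attained by a local score that is proper on all of $\mathcal P$.*

The second case follows from Theorems 2 and 3, since additional points can be ignored. The first case is part of Theorem 4.

**Remark 1 (Uniform marginals).** Call a score *width-free* if, on step densities, it is one and the same function of the labels and of the table $q$ on every grid with $K$ cells per axis. The conditional KL score and the score of Section 4 are width-free.

For width-free scores, Theorem 1 is a statement about copulas alone. Given $p$ and $q$, choose the grid whose interval lengths are the marginals of $p$, and scale $q$ to the same marginals. Both tables are then copulas. It therefore suffices to assume propriety on checkerboard copulas, and the infimum may be taken over models with uniform marginals.

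## 4 The proposed score

### 4.1 The information as a ratio of polynomials

In this section $m=r+1$. Let $A$ be an $|E|\times r$ matrix whose columns form a basis of $\mathcal A$. For a set $U$ of $m$ cells, let $c_U(h)$ be the determinant of the rows of $(A\ \ h)$ indexed by $U$. The Cauchy–Binet formula and the Schur complement give the classical identity
$$
\sum_U p^U c_U(h)^2=\tau(p)F_p(h),\qquad \tau(p)=\det\big(A^\top\operatorname{diag}(p)A\big)>0. \tag{4}
$$
The left side has degree $m$ in $p$, and a scalar factor such as $\tau(p)$ does not affect efficiency. We therefore look for a proper score whose Hessian is a multiple of (4).

From now on, $U$ ranges over the sets with $c_U\ne0$. Let $\Omega_\nu$ denote the set of lists of cells with margin $\nu$. The next lemma expresses $c_U$ through lists that use at most half of the margin of $U$.

**Lemma 2.** *For each $U$ there are a margin $\nu$ with $2\nu\le\mu(U)$ and a function $\alpha:\Omega_\nu\to\mathbb R$ such that*
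$$
c_U(h)=\sum_{\omega\in\Omega_\nu}\alpha(\omega)h(\omega)\quad\text{for all }h. \tag{5}
$$
*In particular, $\sum_\omega\alpha(\omega)=0$.*

*Proof.* The functional $c_U$ is supported on $U$ and vanishes on $\mathcal A$. Taking $h=1$ in (5) gives the last assertion.

Suppose first that $c_U(h)=\gamma\{h(B)-h(B')\}$ for disjoint sets $B,B'\subset U$. These sets have a common margin $\nu$, and $2\nu\le\mu(U)$. Let $\alpha$ equal $\gamma$ at one ordering of $B$, $-\gamma$ at one ordering of $B'$, and zero elsewhere. We always make this choice when it is available.

This case covers $d=2$. There $U$ is a connected spanning subgraph of the complete bipartite graph with exactly one cycle, and $B,B'$ are the alternating halves of the cycle.

Otherwise $d\ge3$. Write $\mu=\mu(U)$. For every $k$,
$$
\sum_i\lfloor\mu_{k,i}/2\rfloor\ge\frac{m-K}2\ge K-\frac12,
$$
so the integer on the left is at least $K$. We can thus choose $\nu$ with $2\nu\le\mu$ and $\sum_i\nu_{k,i}=K$, and with $\nu_{k,i}\ge1$ whenever $\mu_{k,i}\ge2$. A slice that meets the support of $c_U$ meets it at least twice. Hence this support lies in the box $\prod_k\{i:\nu_{k,i}\ge1\}$.

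By linear duality, it remains to show that $h$ is additive on this box whenever $h(\omega)=0$ for all $\omega\in\Omega_\nu$. This is the constant objective value property studied in [5], and we include a short proof.

Let $\pi_k:[K]\to[K]$ take the value $i$ exactly $\nu_{k,i}$ times, and put $\tilde h=h\circ(\pi_1,\dots,\pi_d)$. Let $\tilde h=\sum_{C\subset[d]}h_C$ be its analysis-of-variance decomposition under the uniform distribution. Put $Z_t=(\sigma_1(t),\dots,\sigma_d(t))$, where the $\sigma_k$ are independent uniform permutations of $[K]$. For $t\ne t'$,
$$
\mathbb E[h_C(Z_{t'})\mid Z_t]=(1-K)^{-|C|}h_C(Z_t).
$$
Therefore
$$
0=\mathbb E\Big(\sum_{t=1}^K\tilde h(Z_t)\Big)^2=K\sum_C\big\{1-(1-K)^{1-|C|}\big\}\,\mathbb E\,h_C(Z_1)^2 .
$$
All the coefficients are nonnegative, and those with $|C|\ge2$ are positive because $K\ge3$. Thus $\tilde h$ is additive, and so is $h$ on the box. ∎

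### 4.2 The circuit score

For each $U$, fix $\nu$ and $\alpha$ as in Lemma 2. Let $s$ be the length of the lists in $\Omega_\nu$. Fix also a list $\zeta$ of $m-2s$ cells with margin $\mu(U)-2\nu$. We suppress the dependence of these objects on $U$.

Suppose that the labels of $\mathbf x=(x^1,\dots,x^m)$ have margin $\mu(U)$. For $e\in U$, let $\bar q_e(\mathbf x)$ be the geometric mean of $q(x_1^{t_1},\dots,x_d^{t_d})$ over those $(t_1,\dots,t_d)$ for which this point lies in the cell $e$. Put
$$
R_U(\mathbf x,q)=\frac{\prod_{e\in U}\bar q_e(\mathbf x)}{\prod_{t=1}^m q(x^t)} .
$$
For a list $\mathbf z$ of $s$ points and a list $\mathbf w$ of $m-2s$ points, define
$$
\xi_U(\mathbf z,\mathbf w,q)=
\begin{cases}\alpha(\ell(\mathbf z))\,R_U\big((\mathbf z,\mathbf z,\mathbf w),q\big)^{1/2},&\ell(\mathbf z)\in\Omega_\nu,\ \ell(\mathbf w)=\zeta,\\ 0,&\text{otherwise.}\end{cases}
$$

**Definition 6 (The circuit score).** The circuit score is
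$$
S^\circ(\mathbf x,q)=\sum_U\xi_U(\mathbf z,\mathbf w,q)\,\xi_U(\mathbf z',\mathbf w,q).
$$
In the term for $U$, the list $\mathbf x=(\mathbf z,\mathbf z',\mathbf w)$ is split into parts of lengths $s$, $s$ and $m-2s$.

**Theorem 2.** *The circuit score is local, regular, generally homogeneous and proper on $\mathcal P$. For step densities, $S^\circ(p,q)=S^\circ(p,p)$ if and only if $q$ is a scaling of $p$. In particular, the score is strictly proper on the checkerboard copulas of the grid.*

*Proof.* Locality is clear. Multiply $q$ by $\lambda(x_k)$. Then $\bar q_e$ is multiplied by the geometric mean of $\lambda(x_k^t)$ over the $\mu_{k,e_k}(U)$ indices $t$ for which $x_k^t$ lies in the interval $e_k$. Since $U$ has $\mu_{k,i}(U)$ cells in the slice $(k,i)$, the numerator of $R_U$ is multiplied by $\prod_t\lambda(x_k^t)$. So is the denominator, which proves general homogeneity.

Given $\mathbf w$, the lists $\mathbf z$ and $\mathbf z'$ are independent and identically distributed. Hence
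$$
S^\circ(p,q)=\sum_U\mathbb E_p\big[\,\mathbb E_p(\xi_U\mid\mathbf w)^2\big]\ge0 .
$$
When $p=q$, the density of $\mathbf z$ cancels against the denominator of $R_U^{1/2}$, and we obtain
$$
\mathbb E_q(\xi_U\mid\mathbf w)=\sum_{\omega\in\Omega_\nu}\alpha(\omega)\int_{\ell(\mathbf z)=\omega}\psi(\mathbf z,\mathbf w)\,\mathrm d\mathbf z .
$$
Here $\psi$ is invariant, for each $k$, under permutations of the $k$-th coordinates of the points of $\mathbf z$. These permutations preserve Lebesgue measure and together act transitively on $\Omega_\nu$. The integral is therefore independent of $\omega$. Since $\sum\alpha=0$, we get $S^\circ(q,q)=0$. This proves propriety.

For step $q$, the term for $U$ at labels $(\omega,\omega',\zeta)$ is
$$
\alpha(\omega)\alpha(\omega')\frac{q^U}{q^\omega q^{\omega'}q^\zeta}. \tag{6}
$$
Thus the score is regular and width-free. For step $p$, with $f=p/q$,
$$
S^\circ(p,q)=\sum_U q^Uf^\zeta\Big(\sum_{\omega\in\Omega_\nu}\alpha(\omega)f^\omega\Big)^2. \tag{7}
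$$

Suppose that (7) vanishes. Let $B$ consist of two cells that differ in coordinate $k$ and in some other coordinate. Obtain $B'$ by exchanging their $k$-th coordinates. The four corresponding rows of $A$ have rank three, so they extend to a set $U$ of $r+1$ rows of rank $r$. For this $U$, the functional $c_U(h)$ is a nonzero multiple of $h(B)-h(B')$. Hence $f^B=f^{B'}$.

These equations say that, for each $k$, the table $f$ is a function of the $k$-th coordinate times a function of the others. So $f$ is a product of functions of single coordinates, and $q$ is a scaling of $p$. The converse follows from general homogeneity, and the last assertion follows from the uniqueness in Section 2.1. ∎

For $d=2$, let the columns of $A$ be all the slice indicators but one. Then $\gamma=\pm1$, and (7) becomes
$$
S^\circ(p,q)=\sum_Up^U\big(\rho_U+\rho_U^{-1}-2\big),\qquad \rho_U=\frac{p^Bq^{B'}}{p^{B'}q^B}. \tag{8}
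$$
Each term compares the odds ratios of $p$ and $q$ around one cycle.

### 4.3 Properties of the estimator

**Theorem 3.** *We have $\underline{\operatorname{eff}}(S^\circ)=1$. More precisely, consider any minimum information model on the grid. Let the observations be independent with distribution $p$, where $p$ is $c_{\theta_0}$ or a scaling of it. Let $\hat\theta$ minimize the empirical circuit score over a compact set $\Theta$ with $\theta_0$ in its interior. Then*
$$
\sqrt n(\hat\theta-\theta_0)\xrightarrow{\mathrm d}N(0,I^{-1}).
$$
*If $d=2$, the empirical score is convex in $\theta$, and $\Theta=\mathbb R^D$ is also allowed.*

*Proof.* Put $q=p\exp(h)$ in (7). By (5), the inner sum is $-c_U(h)+O(|h|^2)$. Identity (4) then gives $Q_p=2\tau(p)F_p$. By (6), $\varphi_h$ is a step function, so (3) yields
$$
\varphi_h=-2\tau(p)\Pi_ph .
$$
Hence $J=2\tau(p)I$ and $V=4\tau(p)^2I$, and the efficiency is one.

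Let $\hat p$ be the vector of relative cell frequencies. Tuples with a repeated index form a fraction $O(1/n)$ of all tuples. Therefore
$$
\hat S(\theta)=S^\circ(\hat p,c_\theta)+O(1/n)
$$
uniformly on $\Theta$, and the same holds for the first two derivatives in $\theta$. The right side converges uniformly to $S^\circ(p,c_\theta)$, whose only minimizer is $\theta_0$ by Theorem 2. Thus $\hat\theta$ is consistent.

Expansion in $\hat p-p$ gives
$$
\partial_j\hat S(\theta_0)=\frac1n\sum_{t=1}^n\varphi_{h_j}(X_t)+O_p(1/n).
$$
The Hessian converges uniformly to a continuous limit that equals $J$ at $\theta_0$. The limit law now follows by expanding $\nabla\hat S(\hat\theta)=0$.

For $d=2$, each nonzero term (6) is a positive multiple of $q^{B'}/q^B$, $q^B/q^{B'}$ or $-1$. These are convex in $\theta$. By convexity, all global minimizers eventually lie in any given neighbourhood of $\theta_0$. ∎

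**Remark 2 (A determinant form).** The sum (8) is long, but near the truth it can be replaced by one determinant. Forman's theorem [6, 9] gives
$$
\det\begin{pmatrix}\operatorname{diag}(p_{i+})&-(p_{ij}^2/q_{ij})\\ -(q_{ij})^\top&\operatorname{diag}(p_{+j})\end{pmatrix}=\sum_Gp^G\prod_{\text{cycles of }G}(2-\rho-\rho^{-1}).
$$
Here $G$ runs over the spanning subgraphs in which each component has exactly one cycle, and $\rho$ is defined for each cycle as in (8). The connected graphs contribute $-S^\circ(p,q)$. The others vanish to fourth order where $q$ is a scaling of $p$.

By the implicit function theorem, minus this determinant, evaluated at $(\hat p,c_\theta)$, has a local minimizer with the limit law of Theorem 3. We do not claim that this variant is globally proper.

## 5 The lower bound

A positive guarantee forces the Hessian of a score to be comparable to a multiple of the information. Under scalings the Hessian is a polynomial, whereas the information is a rational function. We show that the comparison forces too many roots on the polynomial.

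### 5.1 Three lemmas

**Lemma 3.** *Let $S\in\mathcal S_m$ and $\kappa\ge1$. Suppose that $\operatorname{eff}(S;p,H)\ge4\kappa/(1+\kappa)^2$ for every one-dimensional $H$. Then $Q_p(h)>0$ for $h\notin\mathcal A$, and*
$$
Q_p(h)F_p(g)\le\kappa\,Q_p(g)F_p(h)\quad\text{for all }h,g. \tag{9}
$$

*Proof.* Positivity follows from Definition 5. On $\mathbb R^E/\mathcal A$, write $Q_p(h,g)=F_p(Th,g)$. Applying (3) with $g=\Pi_pTh$ gives $\mathbb E_p\varphi_h^2\ge F_p(Th)$. So the efficiency in the direction $h$ is at most
$$
\frac{Q_p(h)^2}{F_p(h)F_p(Th)} .
$$
We now use the extremal vector of the Kantorovich inequality. Let $g_+,g_-$ be $F_p$-orthonormal eigenvectors of $T$ for its extreme eigenvalues $\lambda_+\ge\lambda_-$. For $h=g_+/\sqrt{\lambda_+}+g_-/\sqrt{\lambda_-}$, the bound equals $4\lambda_+\lambda_-/(\lambda_++\lambda_-)^2$. Hence $\lambda_+\le\kappa\lambda_-$. ∎

For step densities,
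$$
S(p,q)=\sum_{\omega\in E^m}p^\omega\bar S(\omega,q),
$$
where $\bar S(\omega,q)$ is the average of the score over the lists with labels $\omega$. This formula extends $S(p,q)$ and $Q_p$ to unnormalized tables. Inequality (9) is unaffected by normalization. For a cell $e$, put
$$
Q_e(u;q)=Q_{u\cdot q}(1_e).
$$

**Lemma 4.** *Let $S\in\mathcal S_m$.*

*(a) $Q_e(u;q)$ is a polynomial in $u$. It is homogeneous of degree $m$ in each group $(u_{k,1},\dots,u_{k,K})$, and it is divisible by $\prod_ku_{k,e_k}$.*

*(b) Suppose that $\mu_{k,e_k}=1$ for some $k$ and that $\mu_{k',j}=0$. Then the coefficient of $u^\mu$ in $Q_e$ does not depend on the entries of $q$ in the slice $(k',j)$.*

*Proof.* Let $\Phi_\mu(p,q)$ be the part of $S(p,q)$ with $\mu(\omega)=\mu$, so that
$$
S(u\cdot p,q)=\sum_\mu u^\mu\Phi_\mu(p,q).
$$
Write $\partial'_e$ and $\partial''_e$ for the derivatives in $p_e$ and $q_e$. For every $u$, the table $q$ minimizes $S(u\cdot q,\cdot)$. Comparing coefficients gives
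$$
\partial''_e\Phi_\mu(q,q)=0\quad\text{for all }e,\mu,q. \tag{10}
$$
Differentiating (10) in $q_e$, we find that the coefficient of $u^\mu$ in $Q_e$ is
$$
q_e^2\,\partial''_e\partial''_e\Phi_\mu(q,q)=-q_e^2\,\partial'_e\partial''_e\Phi_\mu(q,q). \tag{11}
$$
If $\mu_{k,e_k}=0$, then $\Phi_\mu$ does not involve $p_e$, and (11) vanishes. This proves (a).

For (b), we may assume by (a) that $e$ is outside the slice $(k',j)$. Put $\Gamma(q)=\Phi_\mu(q,q)$. By (10),
$$
\frac{\partial\Gamma}{\partial q_{e'}}=\partial'_{e'}\Phi_\mu(q,q)\quad\text{for every cell }e'.
$$
This vanishes for $e'$ in the slice $(k',j)$, so $\Gamma$ does not depend on that slice. Since $\Phi_\mu$ is at most linear in $p_e$, a second differentiation shows that (11) equals $-q_e^2\,\partial^2\Gamma/\partial q_e^2$. ∎

**Lemma 5.** *For every $\kappa\ge1$ and $N$ there is $L\ge1$ with the following property. Let $\rho>0$, and let $P\ne0$ and $R$ be real polynomials of degree at most $N$ such that*
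$$
\kappa^{-1}|P(t)|\frac t{t+\rho}\le|R(t)|\le\kappa|P(t)|\frac t{t+\rho}\qquad(t>0).
$$
*Then $P$ has a complex root with modulus in $[\rho/L,L\rho]$. If $\kappa=1$, one can take $L=1$.*

*Proof.* If $\kappa=1$, then $(t+\rho)^2R^2=t^2P^2$, so $P(-\rho)=0$.

In general, rescale so that $\rho=1$. Suppose that there are counterexamples $(P_n,R_n)$ with $L_n\to\infty$. Every root of $P_n$ has modulus below $1/L_n$ or above $L_n$. After multiplying each pair by a constant and passing to a subsequence, $P_n\to t^j$ for some $j$.

The $R_n$ are then bounded on $[1,2]$, so a further subsequence converges to a polynomial $R$. It satisfies $|R(t)|\asymp t^{j+1}/(t+1)$ on $(0,\infty)$. Thus $R$ has degree $j$ and a zero of order $j+1$, which is impossible. ∎

### 5.2 Leading terms

Fix $S\in\mathcal S_m$. Call a table $q$ *$\kappa$-balanced* if all the polynomials $Q_e(\cdot;q)$ are nonzero and
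$$
Q_e(u;q)F_{u\cdot q}(1_{e'})\le\kappa\,Q_{e'}(u;q)F_{u\cdot q}(1_e) \tag{12}
$$
for all cells $e,e'$ and all $u>0$.

We call the values of the first coordinate *rows* and those of the second *columns*. Write $u_i=u_{1,i}$ and $v_j=u_{2,j}$, and write cells as $(i,y)$ with $y\in[K]^{d-1}$.

Choose distinct rows $a,a'$ and a column $b$, and set
$$
u_a=v_b=u_{3,1}=\dots=u_{d,1}=1,\qquad u_{a'}=t .
$$
The remaining variables are called *small*. A *frame* consists of $a,a',b$ and an ordering of the small variables. By homogeneity, the substitution does not merge distinct monomials of $Q_e$.

Regard $Q_e$ as a polynomial in the small variables with coefficients in $\mathbb R[t]$. Its *leading term* is the term with the lexicographically least exponent.

We send the small variables to zero along a curve. The last one is $\varepsilon$, and the preceding ones are $\varepsilon^{C},\varepsilon^{C^2},\dots$, where $C$ is a sufficiently large integer. Distinct monomials of the degrees that occur below then have distinct orders in $\varepsilon$. For all but finitely many $t>0$, each polynomial is asymptotic to its leading term.

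Put $y_0=(b,1,\dots,1)$. Let $Y$ be the set of $y$ that differ from $y_0$ in exactly one coordinate, so that
$$
|Y|=(d-1)(K-1)=r-K .
$$
For $y\in Y$, let $w_y$ be the small variable attached to the differing coordinate, and put $\rho_y=q_{(a,y)}/q_{(a',y)}$. We write $\operatorname{ord}P$ for the order of vanishing of $P$ at zero.

**Lemma 6.** *Let $q$ be $\kappa$-balanced, fix a frame, and take $L$ from Lemma 5 with $N=m$. There is a monomial $M$ in the small variables such that, for all $y\in Y$, the leading term of $Q_{(i,y)}$ is*
$$
u_iw_yM\,P_{iy}(t)\quad\text{if }i\notin\{a,a'\},\qquad w_yM\,P_{iy}(t)\quad\text{if }i\in\{a,a'\}.
$$
*Let $P=P_{iy'}$ with $i\notin\{a,a'\}$ and $y'\in Y$. Then, for every $y\in Y$:*

*(a) $P$ has a root with modulus in $[\rho_y/L,L\rho_y]$;*

*(b) $\operatorname{ord}P_{a'y}=\operatorname{ord}P+1$ and $\deg P_{ay}=\deg P$.*

*Proof.* Put $p=u\cdot q$. We claim that, as the small variables tend to zero,
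$$
F_p(1_{(i,y)})\sim
\begin{cases}q_{(i,y)}u_iw_y,& i\notin\{a,a'\},\\[4pt] q_{(a,y)}w_y\,\dfrac t{t+\rho_y},& i\in\{a,a'\}.\end{cases} \tag{13}
$$
For the lower bounds, apply (2) to the alternating sum over the rectangle $\{i,i'\}\times\{y,y_0\}$, where $i'\in\{a,a'\}\setminus\{i\}$.

The first upper bound is $F_p(1_e)\le p_e$. For the second, subtract from $1_e$ the best multiple of the indicator of the slice attached to $w_y$. This gives $F_p(1_e)\le p_ep'/(p_e+p')$, where $p'$ is the mass of the rest of the slice. Since $p'\sim p_{(i',y)}$, the claim follows.

By Lemma 4(a), $Q_{(i,y)}$ is divisible by the small variables displayed in (13). Inserting (13) into (12) shows that all the quotients have the same leading monomial $M$. It also shows that, for $i'\in\{a,a'\}$, the polynomials $P$ and $R=(q_{(i,y')}/q_{(a,y)})P_{i'y}$ satisfy the inequalities of Lemma 5 with $\rho=\rho_y$. These hold at first for all but finitely many $t>0$, and then for all $t>0$ by continuity.

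Lemma 5 gives (a). Letting $t\to0$ and $t\to\infty$ gives (b). ∎

### 5.3 Fewer points guarantee nothing

**Theorem 4.** *Let $m\le d(K-1)+1$ and $S\in\mathcal S_m$.*

*(a) For every $\delta>0$, there are a probability table $p$ and a one-dimensional $H$ with $\operatorname{eff}(S;p,H)<\delta$.*

*(b) Every nonempty open set of probability tables contains a table $p$ with $\operatorname{eff}(S;p,H)<1$ for some one-dimensional $H$.*

Part (b) shows that inefficiency is not confined to extreme tables.

*Proof.* If (a) fails, Lemma 3 gives a $\kappa$ for which all tables are $\kappa$-balanced. In this case let $W$ be the set of all tables.

If (b) fails, let $W$ be the cone over the open set in question. For $q\in W$, Lemma 3 shows that (12) holds as an equality with $\kappa=1$ for $u$ near $(1,\dots,1)$. Both sides are rational in $u$ by (4), so the equality holds for all $u$. Thus every $q\in W$ is $1$-balanced, and we take $L=1$.

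We derive a contradiction in both cases. Write $Q_{ij}=Q_{(i,j,1,\dots,1)}$.

*Step 1. For $q\in W$, no monomial of $Q_{ij}$ has exponent one in both $u_i$ and $v_j$.*

Suppose that there is such a monomial. Since $K\ge3$, we can choose a frame with $i\notin\{a,a'\}$ and $j\ne b$, and a further column $l\notin\{j,b\}$. Put $u_i$ and $v_j$ first in the ordering.

Since $u_iv_j$ divides $Q_{ij}$, the monomial $M$ of Lemma 6 contains neither variable. Hence the leading term of $Q_{il}$ has exponents $(1,0)$ in $(u_i,v_j)$.

Now vary the entry $q_{(a,j,1,\dots,1)}$, staying in $W$. By Lemma 4(b), the part of $Q_{il}$ with exponents $(1,0)$ does not change. As $Q_{il}$ remains divisible by $u_i$, its leading coefficient $P\neq0$ does not change either.

Apply Lemma 6(a) with $y=(j,1,\dots,1)$. In the first case, $P$ has a root with modulus in $[\rho/L,L\rho]$ for every $\rho>0$. In the second case, it has a root of modulus $\rho$ for every $\rho$ in an interval. Both are impossible.

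*Step 2. Choice of the table.*

Choose $q\in W$ such that, for all $a\ne a'$, the ratios $q_{(a,y)}/q_{(a',y)}$, $y\in[K]^{d-1}$, differ pairwise by factors larger than $L^2$. Require the same with the first two coordinates exchanged. For $L=1$, a generic table will do. For general $L$, take a high entrywise power of a generic table.

*Step 3. For this table and every column $j$, there is a row $k$ such that $u_k^2$ does not divide $Q_{kj}$. Moreover, $v_j^2$ divides $Q_{ij}$ for every row $i$.*

Take a frame with $b\ne j$ and with $v_j$ first. Let $P$ be the leading coefficient of $Q_{ij}$ for some $i\notin\{a,a'\}$. By Lemma 6(a) and Step 2, it has at least $r-K$ distinct nonzero roots. Thus
$$
\deg P-\operatorname{ord}P\ge r-K .
$$
For $k\notin\{a,a'\}$, let $\beta_k$ be the exponent of $u_k$ in $M$. Put
$$
\beta_{a'}=\operatorname{ord}P,\qquad \beta_a=m-1-\deg P-\sum_{k\notin\{a,a'\}}\beta_k .
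$$
By homogeneity, $\beta_a$ is the exponent of $u_a$ in a monomial of $Q_{ij}$, so it is nonnegative. Since $m\le r$,
$$
\sum_{k=1}^K\beta_k=m-1-(\deg P-\operatorname{ord}P)\le K-1 .
$$
Hence $\beta_k=0$ for some row $k$.

The leading term of $Q_{kj}$, written again in all the variables, contains a monomial in which $u_k$ has exponent $\beta_k+1=1$. For $k\notin\{a,a'\}$, this follows from the form of the leading term. For $k=a'$ and $k=a$, it follows from Lemma 6(b), by taking the lowest and the highest power of $t$, respectively. This proves the first assertion.

By Step 1, the exponent of $v_j$ in that monomial is at least two, so $v_j$ divides $M$. Since $v_j$ comes first in the ordering, $v_j^2$ divides every $Q_{ij}$.

*Step 4. The contradiction.*

Exchange the first two coordinates in Step 3. Its second assertion then says that $u_i^2$ divides $Q_{ij}$ for all $i$ and $j$. This contradicts the first assertion of Step 3. ∎

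### 5.4 Models without an offset

The models in Theorem 4 generally have an offset, whereas those of [3] do not. Theorem 3 covers both kinds. The next result shows that its number of points has the right order for the smaller class as well.

**Theorem 5.** *Let $2m<(d-1)(K-1)-1$ and $S\in\mathcal S_m$. Then the infimum of $\operatorname{eff}(S;p,H)$ over all $p$ and all two-dimensional $H$ with $\log p\in H+\mathcal A$ is zero.*

*Proof.* Suppose that the infimum is at least $4\kappa/(1+\kappa)^2$. Take $L$ from Lemma 5 with $N=2m$, and take $q$ as in Step 2 for this $L$. Put $h_1=\log q$, which is not additive. For a scaling $p$ of $q$, define
$$
F_p^\perp(h)=\min_sF_p(h-sh_1),\qquad Q_p^\perp(h)=\min_sQ_p(h-sh_1).
$$

Normalize $p$ and consider the model with statistics $(h_1,h)$. By subtracting a multiple of $h_1$, we may assume that $Q_p(h,h_1)=0$. The sandwich variance of $\hat\theta_2$ is then $\mathbb E_p\varphi_h^2/Q_p^\perp(h)^2$, and $(I^{-1})_{22}=1/F_p^\perp(h)$. By (3), $\mathbb E_p[\varphi_hg]=-Q^\perp_p(h,g)$ for all $g$. The proof of Lemma 3 therefore applies on $\mathbb R^E/(\mathcal A+\mathbb Rh_1)$ and gives (9) for $Q^\perp_p$ and $F^\perp_p$.

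Consequently, (12) holds with $F^\perp$ in place of $F$ and with $Q_e$ replaced by
$$
\tilde Q_e=Q_p(h_1)\,Q_p^\perp(1_e)=Q_p(h_1)Q_p(1_e)-Q_p(h_1,1_e)^2,\qquad p=u\cdot q .
$$
This is a polynomial of degree $2m$ in each group of variables. It is nonzero whenever $1_e\notin\mathcal A+\mathbb Rh_1$.

Take a frame whose last variable is $w_{y^*}$ for some $y^*\in Y$. We claim that (13) holds along the curve for $F^\perp$ when $y\ne y^*$. The upper bound follows from $F^\perp\le F$.

For the lower bound, add to the alternating sum used before a constant multiple of the alternating sum over $\{a,a'\}\times\{y^*,y_0\}$. By the choice of $q$, the multiple can be chosen so that the total vanishes on $h_1$. Then (2) holds for $F^\perp$. Its numerator is unchanged, and its denominator changes by $O(1/w_{y^*})=o(1/w_y)$. This proves the claim.

Now fix $i\notin\{a,a'\}$ and $y'\in Y\setminus\{y^*\}$. As in Lemma 6(a), the leading coefficient of $\tilde Q_{(i,y')}$ has a root with modulus in $[\rho_y/L,L\rho_y]$ for every $y\in Y\setminus\{y^*\}$. These intervals are disjoint. Hence $2m\ge|Y|-1$, contrary to the assumption. ∎

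Taking $K$ large and using Remark 1, we obtain a statement in the original setting of [3].

**Corollary 1.** *Let $S$ be a regular, generally homogeneous $m$-point score that is proper on copula densities and is a function of the array of $q$-values alone. Then its efficiency is arbitrarily small in some two-parameter minimum information copula models with uniform marginals and no offset.*

This applies to the conditional KL score and to the conditional likelihood on groups of any fixed size, even when all groups are used.

## 6 Conclusions

On a checkerboard with $K\ge3$ cells per axis, the normalizing functions can be removed without any loss of asymptotic efficiency. The score that achieves this uses one more point than these functions have free parameters. For regular scores, when offsets are allowed and the marginals vary, no smaller number of points gives a positive guarantee.

Several questions remain. For models without an offset, we have shown only that the least number of points giving a positive guarantee lies between $\{(d-1)(K-1)-1\}/2$ and $d(K-1)+2$. The case $K=2$, $d\ge3$ is not covered, and we have proved convexity only for $d=2$. Finally, our results concern first-order asymptotics on a fixed grid. They do not show that the circuit score is faster than iterative scaling or more accurate in small samples.
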